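# Identifying Every Sparse Activating Gene Network from Pooled Knockdowns: A Threshold at Hill Exponent One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inferring a sparse gene regulatory network (GRN) from perturbed steady states is a compressed sensing problem in which the unknown network produces its own sensing matrix. Recovery guarantees therefore tend to assume that this matrix is a good one. Here we ask whether a single list of experiments, fixed in advance, can identify *every* activating network with $n$ genes and in-degree at most $d$. Each experiment knocks a pool of genes down to a fixed fraction of their wild-type levels. The answer depends sharply on the Hill exponent $b$. For $b<1$, a linear program recovers every network from $O(d\log(n/d))$ exact nonlinear steady states, and it is stable under noise. For $b=1$ and large $n$, the required number has order $d^2\log n$, as in group testing. Both counts are optimal up to a factor $O(\log d)$. For $b>1$, even all $2^n$ pools do not suffice.

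## 1 Introduction

Perturbation experiments reveal which genes control which, but each one is costly, and a genome has thousands of genes. Since most genes have few regulators, one hopes to reconstruct a GRN from far fewer experiments than there are genes. The RIDS method of Wai, Scaglione, Harush, Barzel and Leshem [1] does this by $\ell_1$ minimization, subject to the steady-state equations of a nonlinear model. Its guarantee covers non-negative networks under three main hypotheses. A first-order approximation of the response must be exact, the zero pattern estimated from the responses must be correct, and the links leaving the perturbed genes must form an expander. The experimenter controls none of these.

The same difficulty appears elsewhere. For linear networks, Hayden et al. [2] give a rank condition for sparse recovery and show that single-node inputs may have to reach every node. Their simulations, like those of [3], favor perturbing several nodes at once, but they note that coherence created by the network may limit $\ell_1$ recovery. Graphical identifiability conditions exist for linear [4] and acyclic nonlinear [5] networks whose topology is given. The recent recovery bounds of Meng and Wang [6] assume restricted strong convexity of the data matrix. Pooled perturbations are already used in the laboratory [7], yet we know of no design with $o(n)$ experiments that is proved to work for all sparse networks in the model of [1].

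Here we move the expander from the network to the experiments, and ask how many pooled knockdowns identify every network. When the Hill exponent is below one, as in the simulations and median fits of [1], the compressed sensing rate is attainable. Feedback, hubs and genes with identical inputs are all allowed, and we use neither linearization nor generic weights. The reason is that responses to finite knockdowns obey a maximum principle. At exponent one, genes can relay a signal almost without loss, and we build networks that exploit this to defeat any design with too few pools. Above one, a knockdown can be copied exactly around a cycle.

**Notations.** We write $[n]=\{1,\dots,n\}$. Inequalities between vectors, and scalar functions of vectors, are taken entrywise. For a vector $\mu$ and a set $S$, put $\mu(S)=\sum_{k\in S}\mu(k)$. The $\ell_1$-norm of $w$ after its $d$ largest entries in absolute value are removed is $e_d(w)$. Logarithms are natural.

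## 2 Method & Main Results

We use the dynamics of [1], with a known exponent $b>0$:

$$\dot x_i=-x_i+\sum_{j=1}^n A_{ij}\,h(x_j),\qquad h(x)=\frac{x^b}{1+x^b}.\tag{1}$$

A *network* is a matrix $A\ge0$ with zero diagonal, together with a linearly stable steady state $\bar x=Ah(\bar x)$ whose entries are positive. We call $\bar x$ the wild type. Gene $j$ *regulates* gene $i$ if $A_{ij}>0$. Let $\mathcal N(n,d)$ be the set of networks in which every gene has at most $d$ regulators.

Fix $\eta\in(0,1)$. A *design* is a list of pools $Z_1,\dots,Z_K\subseteq[n]$. In experiment $k$, each gene $j\in Z_k$ is *clamped* at $\eta\bar x_j$. The other genes are *free*: they start at their wild-type levels and follow (1). The system is cooperative, so the trajectory decreases to a steady state $x[k]$ [8]. We observe $\bar x,x[1],\dots,x[K]$, and write $N(j)=\{k:j\in Z_k\}$.

Put $\Delta_j=h(\bar x_j)-h(\eta\bar x_j)$, and normalize the data and the weights by

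$$R_{jk}=\frac{h(\bar x_j)-h(x_j[k])}{\Delta_j},\qquad Y_{jk}=\frac{\bar x_j-x_j[k]}{(1-\eta)\bar x_j},\qquad Q_{jl}=\frac{A_{jl}\Delta_l}{(1-\eta)\bar x_j}.\tag{2}$$

The matrices $R$ and $Y$ are observed, and finding $Q$ is equivalent to finding $A$. The following exact inequality takes the place of the approximation used in [1].

**Proposition 1.** *Let $b\le1$. Every row sum of $Q$ is less than $\theta_b:=(1-\eta^b)/(1-\eta)\le1$. Moreover,*

$$R_{jk}=1\ \text{ if } j\in Z_k,\qquad 0\le R_{jk}\le Y_{jk}=(QR)_{jk}<1\ \text{ if } j\notin Z_k.\tag{3}$$

The proof is in Appendix A. Let $q_i$ be row $i$ of $Q$. Given possibly noisy versions $\tilde R,\tilde Y$ of the data and a parameter $D$, we estimate $q_i$ by solving

$$\min_{w\in\mathbb R^n,\ w_i=0}\quad \|w\|_1+\frac2D\sum_{k\notin N(i)}\Big|\sum_j w_j\tilde R_{jk}-\tilde Y_{ik}\Big|.\tag{4}$$

This is a rescaled and penalized form of the RIDS program. It needs no estimated zero pattern and no list of transcription factors.

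### 2.1 A sufficient condition on the design alone

Call a design an *$(s,\epsilon)$-expander of degree $D$* if $|N(j)|=D$ for every gene, and $N(S):=\bigcup_{j\in S}N(j)$ has at least $(1-\epsilon)D|S|$ elements whenever $|S|\le s$. For fixed $\epsilon\in(0,1)$ and all $s\le n$, such designs exist with

$$D=\Theta(\log(en/s)),\qquad K=O(sD);\tag{5}$$

see [9, Chapter 13].

**Theorem 1.** *Let $b\le1$ and $0<\theta<1$. Let the design be a $(2d+2,(1-\theta)/6)$-expander of degree $D$, and consider any network for which the row sums of $Q$ are at most $\theta$. Suppose that each row of $\tilde R-R$ and of $\tilde Y-Y$ has $\ell_1$-norm at most $\sigma D$, where $\sigma\le1/4$. Then, for every gene $i$, every minimizer $\hat w$ of (4) satisfies*

$$\|\hat w-q_i\|_1\le\frac{40\sigma+8e_d(q_i)}{1-\theta}.\tag{6}$$

The proof is in Appendix B. When $b<1$, Proposition 1 lets us take $\theta=\theta_b$ for all networks at once. The same design then recovers from exact data every row with at most $d$ non-zero entries, even if the other rows are dense. With the parameters (5), sufficiently small entrywise errors $\sigma_0$ in $R$ and $Y$ cause an error $O(d\sigma_0)$ in such a row, independently of $n$.

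Bounds of this type are known when the sensing matrix is the adjacency matrix of an expander [10]. Here the sensing matrix is $R^\top$. It is typically dense, it depends nonlinearly on $A$, and indirect responses may carry most of its mass.

**Corollary 1.**

*(a) Let $b<1$ and $n\ge6d$. If each pool may contain at most $\ell$ genes, then $O((d+n/\ell)\log(n/d))$ experiments recover every network in $\mathcal N(n,d)$. At least $(n-1)/\ell$ are necessary.*

*(b) Let $b\le1$. Suppose that each experiment clamps one gene, and each regulator of $i$ is clamped in some experiment. Then (4), with $D=1$ and exact data, has the unique minimizer $q_i$.*

Thus the full single-gene library determines every network when $b\le1$, and a substantial saving that is valid for all networks requires pooling.

### 2.2 The number of experiments required

A design *identifies* $\mathcal N(n,d)$ if any two networks in this class with the same data have the same $A$. Let $K_b(n,d)$ be the least number of pools in such a design, or $\infty$ if there is none. No restriction is placed on computation.

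**Theorem 2.** *Let $\eta\in(0,1)$, $d\ge3$ and $n\ge6d$.*

*(a) If $b<1$, then for a constant $C$ depending only on $b$ and $\eta$,*
$$\frac{d\log(n/d)}{2\log(d+1)}\le K_b(n,d)\le C\,d\log(n/d).$$

*(b) If $b=1$, then $K_1(n,d)\le\lceil128\,d^2\log n\rceil$. If also $n\ge d^{20}$, then*
$$K_1(n,d)\ge\frac{d^2\log n}{19\log d}.$$

*(c) If $b>1$, then $K_b(n,d)=\infty$. In fact, there are $(n-1)!$ networks of in-degree one that give identical data for every pool.*

The proof is in Appendix C. For $n\ge d^{20}$, Michaelis–Menten kinetics ($b=1$) therefore costs a factor $\Omega(d/\log d)$ more than any fixed smaller exponent. The lower bound in (b) concerns exact data: with fewer pools, two different networks have precisely the same steady states.

## 3 Discussions

**Other kinetics.** Apart from the row sum bound, the proof of (3) uses only monotonicity and concavity. Theorem 1 therefore also allows constant basal production, gene-specific clamp levels $z_j<\bar x_j$, and a known response $h_j$ for each regulator that is smooth, strictly increasing and concave on $[z_j,\bar x_j]$. One replaces $\eta\bar x_j$ by $z_j$ in (2) and keeps the hypothesis on the row sums of $Q$. For the Hill function with $z_j/\bar x_j\in[\eta_-,\eta_+]$, these sums are at most $(1-\eta_-^b)/(1-\eta_+)$. For example, when $b=1/2$, the residual expression may vary between genes from 10% to 30%.

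**Limitations.** All results concern activating networks with a known response. Theorem 2 is a worst-case statement about non-adaptive designs with one knockdown depth. Its hard networks are tuned to the design or to $\eta$, and designs with several depths may behave differently. The designs attaining its upper bounds use large pools, and the constants are not optimized. A factor $\log d$ remains open in (a) and (b). In (b), it is the same as the gap between the known bounds for cover-free families in group testing.

**Computational Complexity.** Problem (4) is a linear program with $O(n+K)$ variables. For $b=1$, the decoder in Appendix C.2 intersects some pools and then solves a linear system in fewer than $2d$ unknowns per gene.

**Conclusions.** For Hill exponents below one, a suitable design makes the network's own responses a good sensing matrix, whatever its topology. The number of experiments becomes quadratic in the in-degree, up to a logarithm, at exponent one. Beyond that, knockdowns of a single depth admit no universal guarantee.

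## Appendix A: Proof of Proposition 1

For $x>0$ we have $h(\eta x)>\eta^bh(x)$, so $\Delta_l<(1-\eta^b)h(\bar x_l)$. Together with $\bar x=Ah(\bar x)$, this gives the bound on the row sums.

At the point $\eta\bar x$, coordinate $j$ of the vector field (1) equals $(1-\eta)\bar x_j(1-\sum_lQ_{jl})>0$. At $\bar x$ the field vanishes. Since $A\ge0$ and $h$ is increasing, the box $[\eta\bar x,\bar x]$ is invariant in every experiment. All entries of $R$ and $Y$ thus lie in $[0,1]$, and $R_{jk}=1$ for clamped $j$.

Let $j$ be free. Subtracting its steady-state equation from the wild-type equation gives $Y_{jk}=(QR)_{jk}\le\sum_lQ_{jl}<1$. Also,

$$x_j[k]=(1-Y_{jk})\bar x_j+Y_{jk}\,\eta\bar x_j.$$

Since $h$ is concave for $b\le1$, it follows that $h(x_j[k])\ge h(\bar x_j)-Y_{jk}\Delta_j$. This says $R_{jk}\le Y_{jk}$. **Q.E.D.**

## Appendix B: Proof of Theorem 1

**Proof Outline.** For each main regulator $s$ of gene $i$, we average over experiments that clamp $s$ and leave $i$ free. By expansion and (3), the averaged response is subharmonic away from $s$ with respect to a substochastic matrix. A maximum principle then combines these responses into a dual certificate for (4).

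The first lemma adapts the classical balayage argument for Markov potentials (see [11]) to columns that satisfy only an inequality.

**Lemma 1.** *Let $W\ge0$ be an $n\times n$ matrix with row sums at most $\tau<1$, and let $T\subseteq[n]$. Let $M\ge0$ have rows indexed by $[n]$ and columns indexed by $T$, with*

$$M_{ss}=1,\qquad M_{js}\le(WM)_{js}\quad(j\ne s).$$

*If $g\ge0$ and $Wg\le g$, then there are $\lambda_s\in[0,g_s]$, $s\in T$, such that $f=M\lambda$ satisfies $f=g$ on $T$ and $0\le f\le Wg$ outside $T$.*

**Proof.** The continuous map

$$\lambda\mapsto\Big(\max\Big\{0,\ g_s-\sum_{t\ne s}M_{st}\lambda_t\Big\}\Big)_{s\in T}$$

sends $\prod_{s\in T}[0,g_s]$ into itself. By Brouwer's theorem it has a fixed point $\lambda$. For $f=M\lambda$ we then have $f\ge g$ on $T$, with equality on the support of $\lambda$. Outside this support, the hypothesis on $M$ gives $f_j\le(Wf)_j$.

Suppose that $\alpha=\max_j(f_j-g_j)>0$. A maximizing index $j$ lies outside the support of $\lambda$, so $\alpha\le(W(f-g))_j\le\tau\alpha$, a contradiction. Hence $f\le g$. This gives $f=g$ on $T$, and $f\le Wf\le Wg$ outside $T$. **Q.E.D.**

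The next lemma uses the enlargement and matching idea of Feldman et al. [12].

**Lemma 2.** *For the design in Theorem 1, let $|T|\le d$ and $i\notin T$. There are probability vectors $\pi_s$ supported on $N(s)\setminus N(i)$, for $s\in T$, such that for all $k$ and $j$,*

$$\sum_{s\in T}\pi_s(k)\le\frac3{2D},\qquad \sum_{s\in T\setminus\{j\}}\pi_s(N(j))\le\frac{1-\theta}2.\tag{7}$$

**Proof.** Put $\epsilon=(1-\theta)/6$ and $m=|T|+1$. Start from $S=T\cup\{i\}$. While some $j\notin S$ has $|N(j)\cap N(S)|>2\epsilon D$, add it to $S$. After $m$ additions we would have $|S|=2m\le2d+2$ and

$$|N(S)|<mD+m(1-2\epsilon)D=(1-\epsilon)D|S|,$$

contrary to expansion. The process therefore stops with $|S|<2m$.

Every subset of $S$ expands. By max-flow min-cut, there are vectors $\mu_s\ge0$ supported on $N(s)$, for $s\in S$, with

$$\mu_s(N(s))=(1-\epsilon)D,\qquad\sum_{s\in S}\mu_s(k)\le1.$$

For $j\in S$, these relations give $\sum_{s\ne j}\mu_s(N(j))\le\epsilon D$. For $j\notin S$, the stopping rule bounds the same sum by $2\epsilon D$.

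Taking $j=i$ shows that each $\mu_s$ with $s\in T$ has mass at least $(1-2\epsilon)D\ge2D/3$ outside $N(i)$. Let $\pi_s$ be this restriction, normalized. Then $\pi_s\le3\mu_s/(2D)$, and (7) follows. **Q.E.D.**

We now prove the theorem. Choose $T\not\ni i$ with $|T|\le d$ so that $q_i$ has mass $e_d(q_i)$ outside $T$. With $\pi_s$ from Lemma 2, define

$$M_{js}=\sum_k\pi_s(k)R_{jk}.$$

Let $E$ be the $n\times n$ matrix with $E_{js}=\pi_s(N(j))$ for $s\in T\setminus\{j\}$, and zeros elsewhere. By (3), $M_{ss}=1$ and $R_{jk}\le(QR)_{jk}+\mathbf 1[k\in N(j)]$ for all $j,k$. Averaging gives, for $j\ne s$,

$$M_{js}\le(QM)_{js}+E_{js}M_{ss}\le((Q+E)M)_{js}.$$

By (7), Lemma 1 applies with $W=Q+E$ and $\tau=(1+\theta)/2$.

Set $z=\hat w-q_i$ and

$$\delta=\frac{1-\tau}{1+\tau}=\frac{1-\theta}{3+\theta}\in\Big[\frac{1-\theta}4,\frac13\Big].$$

Take $g_j=1-\delta\operatorname{sgn}(z_j)$ on $T$, and $g_j=1$ elsewhere. Then $(Wg)_j\le\tau(1+\delta)=1-\delta\le g_j$ for all $j$. The vector $f$ from Lemma 1 equals $g$ on $T$ and has entries in $[0,1-\delta]$ elsewhere. Therefore

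$$\langle f,z\rangle+\delta\|z\|_1\le\sum_{j\in T}z_j+\sum_{j\notin T}|z_j|\le\|\hat w\|_1-\|q_i\|_1+2e_d(q_i),\tag{8}$$

where the second step uses $q_i\ge0$ and the triangle inequality.

Moreover, $f=R\nu$ with $\nu=\sum_s\lambda_s\pi_s$. This vector vanishes on $N(i)$, and $0\le\nu_k\le\frac43\cdot\frac3{2D}=\frac2D$. For $k\notin N(i)$, (3) gives $(R^\top z)_k=(R^\top\hat w)_k-Y_{ik}$. Hence

$$|\langle f,z\rangle|\le\frac2D\sum_{k\notin N(i)}\big|(R^\top\hat w)_k-Y_{ik}\big|.$$

Let $J$ and $\tilde J$ be the objective of (4) with exact and noisy data. Since $J(q_i)=\|q_i\|_1$, inequality (8) yields

$$\delta\|z\|_1\le J(\hat w)-J(q_i)+2e_d(q_i).\tag{9}$$

Finally, $|\tilde J(w)-J(w)|\le2\sigma(\|w\|_1+1)$ for every $w$. As $\|q_i\|_1\le1$, we have

$$\|\hat w\|_1\le\tilde J(\hat w)\le\tilde J(q_i)\le J(q_i)+4\sigma\le2.$$

Thus $J(\hat w)\le\tilde J(\hat w)+6\sigma\le J(q_i)+10\sigma$. Substituting in (9) proves (6). **Q.E.D.**

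## Appendix C: Proof of Theorem 2

For $b\le1$, we specify networks by a vector $\bar x>0$ and a row-stochastic matrix $P$ with zero diagonal, setting $A_{jl}=P_{jl}\bar x_j/h(\bar x_l)$. Then $\bar x$ is a steady state. Since $xh'(x)<h(x)$, we have $A\operatorname{diag}(h'(\bar x))\bar x<\bar x$. The non-negative matrix $A\operatorname{diag}(h'(\bar x))$ thus has spectral radius below one, so $\bar x$ is linearly stable.

In the variables $u_j=x_j/\bar x_j$ and $v_j=h(x_j)/h(\bar x_j)$, the steady-state equations read

$$u_j=\eta\quad(j\text{ clamped}),\qquad u_j=\sum_lP_{jl}v_l\quad(j\text{ free}).\tag{10}$$

### C.1 The case $b<1$

The upper bound follows from Proposition 1, Theorem 1 and (5).

For the lower bound, set all wild-type levels to $1$. Let genes $1$ and $2$ regulate each other, and let gene $1$ be the only regulator of genes $3,\dots,n-1$. Let row $n$ of $P$ be uniform on a $d$-element set $S\subseteq\{3,\dots,n-1\}$.

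In each experiment, $v_j$ takes one value on the clamped genes among $3,\dots,n-1$, and one value on the free ones. Neither value depends on $S$. The data therefore depend on $S$ only through the numbers $|S\cap Z_k|$. Identification requires

$$(d+1)^K\ge\binom{n-3}d\ge\Big(\frac n{2d}\Big)^d\ge\Big(\frac nd\Big)^{d/2}.$$

This proves (a). **Q.E.D.**

### C.2 The upper bound for $b=1$

We use the candidate-list idea of two-stage group testing [13]. Let $K=\lceil128d^2\log n\rceil$. In each experiment, leave each gene free independently with probability $\rho=1/(4d)$. With positive probability, the following hold for every $i$.

1. For all disjoint $S,S'\subseteq[n]\setminus\{i\}$ with $1\le|S|\le d$ and $|S'|=d$, some experiment clamps all of $S$ and leaves both $i$ and a gene of $S'$ free.
2. For all $S\subseteq[n]\setminus\{i\}$ with $1\le|S|\le2d$, some experiment leaves $i$ and exactly one gene of $S$ free.

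Indeed, $(1-\rho)^{2d}\ge1/2$. One experiment therefore meets a given requirement with probability at least $d\rho^2/2$ in the first case, and $|S|\rho^2/2$ in the second. Since $K\rho^2/2\ge4\log n$, the total failure probability is at most

$$n^{2d+1-4d}+\sum_{t=1}^{2d}n^{t+1-4t}<1.$$

Fix such a design. For $k\notin N(i)$, Proposition 1 gives

$$Y_{ik}=\|q_i\|_1-\sum_jQ_{ij}(1-R_{jk}),\tag{11}$$

where $1-R_{jk}$ is zero for clamped $j$ and positive for free $j$. By property 1, $\max_{k\notin N(i)}Y_{ik}=\|q_i\|_1$. The maximizers are exactly those $k\notin N(i)$ that clamp every regulator of $i$.

Let $L$ be the intersection of the maximizing pools. It contains all regulators of $i$ and, by property 1, fewer than $d$ other genes. With $\|q_i\|_1$ known, (11) is a linear system in the unknowns $Q_{ij}$, $j\in L$. Its solution is unique, as one sees by applying property 2 to the support of the difference of two solutions. **Q.E.D.**

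### C.3 The lower bound for $b=1$

**Proof Outline.** If there are too few pools, then for some gene $i$ there are many disjoint small sets of genes that are never fully clamped while $i$ is free. We arrange these sets into two cascades, each with one adjustable input per distinct experiment. The inputs can be tuned so that the cascades have equal outputs. The data then cannot tell which cascade regulates $i$.

Consider a design that identifies $\mathcal N(n,d)$. If it has fewer than $d^2$ pools, add empty pools until $K=d^2$. Put $F(j)=[K]\setminus N(j)$. Let $M_0$ be the largest size of a family of subsets of $[K]$ in which no member lies in the union of at most $d-1$ others. We claim that

$$n\le4K^4+4KdM_0.\tag{12}$$

Suppose that (12) fails.

**Step 1: Discarding exceptional genes.** Put $Z_0=\emptyset$ and start with $V=[n]$. Whenever a set $(Z_k\setminus Z_l)\cap V$, with $1\le k\le K$ and $0\le l\le K$, is non-empty and has fewer than $3K^2$ elements, delete it from $V$. There are $K^2$ pairs with $k\ne l$, and each is used at most once. At the end, $|V|>K^4+4KdM_0$, and each such set is empty or has at least $3K^2$ elements.

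**Step 2: Choosing the target.** A *cover* of $i\in V$ is a non-empty set $C\subseteq V\setminus\{i\}$ with $|C|\le d-1$ and $F(i)\subseteq\bigcup_{j\in C}F(j)$. We show that some $i$ has $2K$ pairwise disjoint covers.

Otherwise, let $H_i$ be the union of a maximal family of disjoint covers of $i$. It meets every cover of $i$, and $|H_i|\le2Kd-1$. The undirected graph on $V$ that joins each $i$ to the members of $H_i$ has average degree at most $4Kd-2$. By Turán's theorem, it has an independent set $I$ with $|I|\ge|V|/(4Kd)>M_0$. No member of $I$ has a cover inside $I$. The sets $F(i)$, $i\in I$, are then distinct, and none lies in the union of at most $d-1$ others. This contradicts the definition of $M_0$.

Fix a gene $i$ with $2K$ disjoint covers. Call $Z_k\cap V$ the *trace* of experiment $k$. List the distinct non-empty traces of the experiments in $F(i)$ as $X_1,\dots,X_m$, in order of non-decreasing size. By Step 1,

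$$|X_r|\ge3K^2,\qquad|X_r\setminus X_p|\ge3K^2\quad(r>p).\tag{13}$$

If $m=0$, let two genes of $V\setminus\{i\}$ regulate each other, and let the first regulate all remaining genes. Switching the regulator of $i$ to the second leaves the data unchanged, a contradiction. Hence $m\ge1$.

**Step 3: Two networks.** Label $2m$ of the disjoint covers $C_p^\pm$, for $p\in[m]$. Choose the following further genes in $V$, all distinct from each other, from $i$, and from the members of these covers.

- Two *roots*, which regulate each other.
- A path of genes $o_1\to\dots\to o_m$ with $o_r\in X_r$, whose first gene is regulated by a root.
- For each $p$ and each sign, a *source* $s_p^\pm$ regulated by $o_m$.
- For each $p$ and each sign, a path that starts at $s_p^\pm$ and continues through one gene of $X_r\setminus X_p$ for each $r>p$. Its last gene is $c_p^\pm$, with $c_m^\pm=s_m^\pm$.

Each of these genes has exactly one regulator. Including $i$ and the covers, we use at most

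$$1+2m(d-1)+2+m+m(m+1)\le K^2+2Kd+3\le3K^2$$

genes. By (13), they can be chosen greedily.

Put $C_0^\pm=\{o_m\}$. For $p\in[m]$ and each gene in $C_p^\pm$, let its row of $P$ put mass $1/2$ on $c_p^\pm$ and spread mass $1/2$ uniformly over $C_{p-1}^\pm$. Every unused gene is regulated by a root. Row $i$ of $P$ is uniform on $C_m^+$ in the first network, and uniform on $C_m^-$ in the second. All in-degrees are at most $d$, and $i$ regulates no gene.

In both networks, the wild-type level is $1$ at the roots, $t_p^\pm>0$ at the source $s_p^\pm$, and $\zeta>0$ elsewhere. Since $b=1$, a gene with wild-type level $t$ satisfies

$$v_j=\phi_t(u_j),\qquad\phi_t(u)=\frac{(1+t)u}{1+tu}.\tag{14}$$

We parametrize the sources by $a_p^\pm=\phi_{t_p^\pm}(\eta)-\eta$. This is a smooth change of variable from $(0,\infty)$ onto $(0,1-\eta)$, with a smooth inverse.

**Step 4: Equalizing the outputs.** The chosen genes and the covers lie in $V$, as do all their regulators. Their steady states therefore depend only on the trace. Let $\omega_{rp}^\pm$ be the mean of $v_j-\eta$ over $C_p^\pm$ under the trace $X_r$.

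The states of the roots do not depend on $(a^+,a^-,\zeta)$, and the network below the roots is acyclic. By (10) and (14), each $\omega_{rp}^\pm$ is thus a smooth function of these parameters, and it extends smoothly across $\zeta=0$.

Evaluate this extension at $\zeta=0$, where $\phi_0$ is the identity. Under $X_r$, gene $o_r$ is clamped, so $v_{o_m}=\eta$. Every source then has $u=\eta$, whether or not it is clamped, and hence $v=\eta+a_p^\pm$. The path after it passes on this value if none of its later genes is clamped, and passes on $\eta$ otherwise. Thus

$$v_{c_p^\pm}=\eta+\chi_{rp}^\pm a_p^\pm,$$

where $\chi_{rp}^\pm\in\{0,1\}$, $\chi_{pp}^\pm=1$, and $\chi_{rp}^\pm=0$ for $r>p$.

Let $\gamma_{rp}^\pm$ be the fraction of $C_p^\pm$ outside $X_r$. It is positive because $C_p^\pm$ covers $i$. Equation (10) gives

$$\omega_{r0}^\pm=0,\qquad\omega_{rp}^\pm=\tfrac12\gamma_{rp}^\pm\big(\omega_{r,p-1}^\pm+\chi_{rp}^\pm a_p^\pm\big).$$

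Consequently, at $\zeta=0$,

$$\omega_{rm}^\pm=(U^\pm a^\pm)_r,\qquad U_{rp}^\pm=\chi_{rp}^\pm\prod_{l=p}^m\frac{\gamma_{rl}^\pm}2.$$

Both matrices $U^\pm$ are upper triangular with positive diagonal.

The system $U^+a^+=U^-a^-$ has a solution with all entries positive. To find one, take $r=m,m-1,\dots,1$ in turn. Equation $r$ prescribes the value of $U_{rr}^+a_r^+-U_{rr}^-a_r^-$, and any real value is attained with $a_r^\pm>0$. Rescale the solution so that its entries lie in $(0,1-\eta)$.

Hold $a^-$ fixed and put $\Phi(a^+,\zeta)=(\omega_{rm}^+-\omega_{rm}^-)_{r\in[m]}$. We have found a zero of $\Phi$ with $\zeta=0$, at which the Jacobian in $a^+$ is the invertible matrix $U^+$. The implicit function theorem gives a zero with $\zeta>0$ and $a^+\in(0,1-\eta)^m$. These parameters define two different networks in $\mathcal N(n,d)$ with the same wild type.

Their data coincide. Every gene other than $i$ behaves identically in the two networks, since $i$ regulates no gene. For gene $i$ there are three cases.

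- If it is clamped, then $u_i=\eta$ in both networks.
- If it is free and the trace is empty, then $u_i=1$ in both.
- If it is free and the trace is $X_r$, then its two values $\eta+\omega_{rm}^+$ and $\eta+\omega_{rm}^-$ are equal.

This contradicts identification and proves (12).

**Step 5: Counting.** Füredi's theorem [14] states that, for $d\ge3$,

$$M_0\le d-1+\binom Kt,\qquad t=\Big\lceil(K-d+1)\Big/\binom d2\Big\rceil.$$

Put $\kappa=K/d^2\ge1$ and $t'=\lceil K/\binom d2\rceil$. Then $t\le t'\le4\kappa\le K$, so

$$\binom Kt\le(eK/t')^{t'}\le d^{3t'}\le d^{12\kappa}.$$

Hence $M_0\le d^{13\kappa}$. Since $K\le d^{3\kappa}$, inequality (12) gives $n\le8d^{17\kappa}\le d^{19\kappa}$. If $n\ge d^{20}$, then $\kappa>1$, so no empty pools were added. Thus the original design has $K\ge d^2\log n/(19\log d)$. **Q.E.D.**

### C.4 The case $b>1$

Define $\xi>0$ by $\xi^b=(\eta^{1-b}-1)/(1-\eta)$. Direct substitution gives $h(\eta\xi)=\eta h(\xi)$.

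Let $\beta(x)=xh'(x)/h(x)=b/(1+x^b)$. The function $h(x)/x$ takes equal values at $\eta\xi$ and $\xi$, so by Rolle's theorem $\beta=1$ somewhere between them. Since $\beta$ is strictly decreasing, $\beta(\xi)<1$.

Let $\Pi$ be the permutation matrix of any directed cycle through all $n$ genes. Put $A=(\xi/h(\xi))\Pi$ and $\bar x=\xi\mathbf 1$. The Jacobian at $\bar x$ is $-I+\beta(\xi)\Pi$, so this steady state is linearly stable.

Any non-empty pool breaks the cycle into paths that start at clamped genes. A free gene whose regulator settles at $\eta\xi$ itself settles at $\xi h(\eta\xi)/h(\xi)=\eta\xi$. The steady state is therefore $\eta\xi\mathbf 1$, for every non-empty pool and each of the $(n-1)!$ cycles. **Q.E.D.**

## Appendix D: Proof of Corollary 1

For (a), take the expander of Theorem 1 with $\theta=\theta_b$ and the parameters (5). Split each pool into as few parts as possible of size at most $\ell$. This preserves $D$, does not decrease any $|N(S)|$, and leaves at most $K+nD/\ell$ pools. Theorem 1 gives the upper bound.

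With fewer than $(n-1)/\ell$ pools, two genes are never clamped. Label them $3$ and $4$ in the construction of Appendix C.1. Making either one the sole regulator of gene $n$ gives the same data.

For (b), let $T$ be the set of regulators of $i$. For $s\in T$, let $\pi_s$ be the point mass at an experiment with pool $\{s\}$. These vectors satisfy the conclusion of Lemma 2 with $D=1$, which is the only property of the design used in Appendix B. Inequality (9) then holds with its last term equal to zero, and gives $\hat w=q_i$. **Q.E.D.**
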